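# The Price of Privacy in Finite Sample Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much longer a confidence interval for a normal mean must be if it is differentially private and has finite sample coverage. Karwa and Vadhan bounded the excess over the classical length by $(\sigma/\epsilon n)\,\mathrm{polylog}(n/\alpha)$, and asked whether any excess is necessary when $n$ is large. We first reduce their bound to $O(\sigma\log(1/\alpha)/\epsilon n)$, which matches their lower bound. We then show that, for fixed $\alpha$ and fixed parameter ranges, the optimal length as $\epsilon^2n\to\infty$ is
$$\frac{2\sigma z_{1-\alpha/2}}{\sqrt n}\left(1+\frac{V(\epsilon)}{n}\Big(4\log(\epsilon^2n)-6\log\log(\epsilon^2n)+O(1)\Big)\right),$$
where $V(\epsilon)$ is the variance of the optimal staircase noise. The formula holds for known and unknown variance, and for pure and approximate privacy with $\delta\le 1/n$. For fixed $\epsilon$, it gives the number of observations lost to privacy up to an additive constant.

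## 1 Introduction

### 1.1 Overview

Karwa and Vadhan (2018) constructed private confidence intervals for a normal mean that are valid at every sample size and need no bound on the data. Their work left two questions open.

**The polylogarithmic gap:** The privacy terms in their upper and lower bounds differ by a factor of $\mathrm{polylog}(n/\alpha)$. Can this factor be removed?

**The price of privacy in large samples:** Their upper bound is the sum of the classical length and a privacy term, while their lower bound is the maximum of the two. For large $n$, must a private interval be longer than the classical one at all?

The answer to both is yes. The large-sample price lies strictly between the two earlier bounds, and we compute both of its unbounded terms, measured in observations, with their exact constants.

### 1.2 Confidence Intervals for a Normal Mean

Let $X_1,\dots,X_n$ be iid $\mathcal N(\mu,\sigma^2)$, where $\mu\in(-R,R)$, $\sigma>0$ and $\sigma_{\min}\le\sigma\le\sigma_{\max}$. We allow $R=\infty$, $\sigma_{\min}=0$ and $\sigma_{\max}=\infty$. The variance is *known* if $\sigma_{\min}=\sigma_{\max}$.

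A *$(1-\alpha)$-level confidence set* is a jointly measurable, possibly randomized set $I(X)\subseteq\mathbb R$ that contains $\mu$ with probability at least $1-\alpha$ for all admissible parameters. Its length $|I|$ is its Lebesgue measure. Our benchmark is the classical known-variance length
$$L_0=\frac{2\sigma z}{\sqrt n},\qquad z=z_{1-\alpha/2}.$$

### 1.3 Differential Privacy

An algorithm $F$ is *$(\epsilon,\delta)$-differentially private* (DP) if
$$\mathbb P(F(x)\in E)\le e^\epsilon\,\mathbb P(F(x')\in E)+\delta$$
for all events $E$ and all $x,x'\in\mathbb R^n$ that differ in one entry (Dwork et al., 2006). Throughout,
$$0<\epsilon\le\bar\epsilon,\qquad 0\le\delta\le 1/n,\qquad 0<\alpha\le 1/2,$$
where $\bar\epsilon$ is an arbitrary fixed number. The histogram lemma of Karwa and Vadhan restricts $\delta$ in the same way.

The least variance of additive noise that makes a query of sensitivity one $\epsilon$-DP is
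$$V=V(\epsilon)=\frac{2^{-2/3}b^{2/3}(1+b)^{2/3}+b}{(1-b)^2},\qquad b=e^{-\epsilon}.$$
It is attained by staircase noise (Geng and Viswanath, 2016), and $V(\epsilon)\sim2/\epsilon^2$ as $\epsilon\to0$.

### 1.4 Statistical Inference with Differential Privacy

Smith (2011) showed that private estimators can be efficient to first order, and Chen, Pasupathy and Awan (2026) obtain first-order efficient private tests by data-driven clamping. Canonne et al. (2019) showed that noisy clamped likelihood ratio tests have optimal sample complexity up to constant factors. Private medians (Smith, 2011; Asi and Duchi, 2020) avoid the logarithms caused by clamping, but lose the leading constant. Du et al. (2020) designed intervals for a normal mean with better practical performance.

The closest upper bound on the second-order term is due to Bun and Steinke (2019). Under concentrated DP, their trimmed mean has mean squared error
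$$\frac{\sigma^2}{n}+\frac{\sigma^2}{n^2}\,O\!\left(\frac{\log(R/\sigma)}{\epsilon}+\frac{\log n}{\epsilon^2}\right).$$
This is a guarantee for point estimation, with an unspecified constant. The constant $V(\epsilon)$ is known to govern the worst-case error of releasing the mean of *bounded* data (see Kulesza, Suresh and Wang, 2024). Our problem is an average-case one with unbounded data, so the effective range of the data must also be determined.

### 1.5 Our Results

Write
$$N=\epsilon^2n,\qquad \ell=\log\frac1\alpha,\qquad \Lambda=1+\min\left\{\log\Big(1+\frac R{\sigma_{\min}}\Big)+\log\frac{\sigma_{\max}}{\sigma_{\min}},\ \log\frac1\delta\right\}.$$
Let $\chi=0$ if the variance is known and $\chi=1$ otherwise.

**Known and Unknown Variance:** One algorithm handles both cases.

**Theorem 1.1.** *There is an $(\epsilon,\delta)$-DP algorithm that outputs a $(1-\alpha)$-level confidence interval $I$ for every $n$, of fixed width when the variance is known. If*
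$$n\ge C_0(\Lambda+\ell)/\epsilon,\tag{1}$$
*then*
$$\mathbb E|I|\le \frac{2\sigma z}{\sqrt n}+C\,\frac{\sigma\log(1/\alpha)}{\epsilon n}.$$
*The constants depend only on $\bar\epsilon$.*

Karwa and Vadhan's lower bound, for small $\alpha$ and $\delta<\alpha/2n$, is $\Omega(\min\{\sigma\ell/\epsilon n,R\})$. Theorem 1.1 therefore closes the polylogarithmic gap. Condition (1) is their sample size condition without its $\epsilon^{-1}\log\log(1/\epsilon)$ term.

When sampling error dominates, the same algorithm does much better.

**Theorem 1.2.** *Fix $\eta\in(0,1)$. There is a constant $C=C(\eta,\bar\epsilon)$ such that if (1) holds, $N\ge C$ and $\ell\le N^{1-\eta}$, then*
$$\frac{\mathbb E|I|}{L_0}\le1+\frac Vn\big(4\log N-6\log\log N\big)+\frac CN\Big(1+\frac{\Lambda\log N}{\epsilon n}\Big)+C\chi\frac\ell n.$$

The last term has the order of the non-private correction from the $z$-interval to the $t$-interval.

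**Lower Bounds.** Neither coefficient can be improved, even by randomized sets that are not intervals.

**Theorem 1.3.** *Fix $\eta\in(0,1)$. There is a constant $C=C(\eta,\bar\epsilon)$ such that if $\sigma$ is known, $R\ge\sigma$, $N\ge C$ and $\ell\le N^{1-\eta}$, then every $(\epsilon,\delta)$-DP $(1-\alpha)$-level confidence set satisfies*
$$\sup_{|\mu|<R}\frac{\mathbb E_\mu|I|}{L_0}\ge1+\frac Vn\big(4\log N-6\log\log N\big)-\frac CN.$$

A procedure for unknown variance is valid at each fixed $\sigma$, so the bound applies to it as well. Since $V/n\asymp1/N$, we obtain the following.

**Corollary 1.4.** *Fix $\alpha$, and let $N\to\infty$ with $R\ge\sigma$ and $\Lambda\log N=O(\epsilon n)$. Whether or not $\sigma$ is known, the optimal expected length, in the worst case over $\mu$, is*
$$L_0\Big(1+\frac Vn\big(4\log N-6\log\log N+O(1)\big)\Big).$$

Equivalently, privacy costs $V(\epsilon)\,(8\log N-12\log\log N+O(1))$ observations. This is the deficiency in the sense of Hodges and Lehmann (1970).

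### 1.6 Techniques

**Algorithms:** As in Smith (2011) and Karwa and Vadhan (2018), we estimate a range, clamp, and add noise. We use private medians to locate the range precisely, and we choose it to exclude some of the data. To analyze the resulting error, we couple the estimator to a translation equivariant one. The deviation of that estimator from $\bar X$ is independent of $\bar X$, which allows a convolution argument in place of a union bound.

**Lower Bounds:** We show that a nearly shortest confidence set reveals $\bar X$ very accurately. We then bound how accurately a private algorithm can release the sum of a Gaussian sample.

Moving an observation from $-B$ to $B$ changes the sum by $2B$. If many observations lie near $\pm B$, this barely changes the law of the sample, so the algorithm's error must resemble valid additive noise for sensitivity $2B$. At the optimal $B$, however, only about $B^2/\epsilon^2$ observations are available. The imbalance between the two tails then perturbs the privacy constraint by a relative amount $1/B$, which would swamp the $\log\log N$ term. We construct a dual certificate for staircase noise that depends on the imbalance and cancels it to first order.

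### 1.7 Directions for Future Work

We do not identify the $O(1)$ term in Corollary 1.4. For $N^{1-\eta}<\ell\lesssim N$, we do not have matching bounds on the excess over $L_0$. The constants in the algorithm have not been tuned for practical use.

### 1.8 Organization

Section 2 lists the mechanisms we use. Section 3 estimates location and scale. Section 4 proves Theorems 1.1 and 1.2, and Section 5 proves Theorem 1.3. Standard tail bounds are in the appendix.

## 2 Preliminaries

### 2.1 Notation

Positive constants $c,C$ may change from line to line. They depend only on $\bar\epsilon$, and on $\eta$ where it appears. Numbered constants stay fixed once chosen. We write $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$.

Let $\phi$ and $Q$ be the standard normal density and upper tail, and put $\lambda=\phi(z)$. We use $z>2/3$, $z^2\asymp\ell$ and $\alpha\asymp\lambda/z$. For large $N$, define
$$B_N=\sqrt{2\log N-3\log\log N},\qquad\text{so that}\qquad \phi(B_N)\asymp B_N^3/N.\tag{2}$$

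### 2.2 Differential Privacy

Privacy parameters add under adaptive composition and are preserved by post-processing. We need two further results.

**Lemma 2.1** (Histograms; Dwork et al., 2006; Bun, Nissim and Stemmer, 2016). *Adding independent $\mathrm{Lap}(2/\epsilon)$ noise to the counts of finitely many disjoint bins is $\epsilon$-DP. The stability-based version adds noise only to nonzero counts and discards noisy counts below $1+2\log(2/\delta)/\epsilon$. It is $(\epsilon,\delta)$-DP, even for infinitely many bins.*

**Lemma 2.2** (Staircase noise; Geng and Viswanath, 2016). *For $\zeta\in[0,1]$, let $\omega_\zeta=1_{[0,\zeta)}+b\,1_{[\zeta,1)}$. Let $f_\zeta$ be the even density that is proportional to $\omega_\zeta$ on $[0,1)$ and satisfies $f_\zeta(y+1)=bf_\zeta(y)$ for $y\ge0$. If $Z\sim f_\zeta$, then adding $\Delta Z$ to a query of sensitivity $\Delta$ is $\epsilon$-DP. The minimum of $\mathbb EZ^2$ over $\zeta$ is $V(\epsilon)$.*

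Staircase noise will always mean a minimizer. Its geometric decay gives $\|Z\|_k\le Ck/\epsilon$. Since $\epsilon^2V(\epsilon)$ extends to a smooth positive function on $[0,\bar\epsilon]$,
$$V(\epsilon)\asymp\epsilon^{-2},\qquad V((1-\gamma)\epsilon)\le(1+C\gamma)V(\epsilon)\quad\text{for }0\le\gamma\le\tfrac12.\tag{3}$$

## 3 Differentially private estimates of location and scale

For $i\le n/2$, put
$$Y_i=\log\frac{|X_{2i}-X_{2i-1}|}{\sqrt2\,z_{3/4}}.$$
These variables are iid with median $\log\sigma$, and the law of $Y_i-\log\sigma$ does not depend on the parameters.

### 3.1 A coarse estimate

The next lemma uses the range finder of Karwa and Vadhan. We prove it in the form we need.

**Lemma 3.1.** *There are constants $C_1,K$ such that, if $\epsilon_0\le\bar\epsilon$ and $\epsilon_0n\ge C_1\Lambda$, an $(\epsilon_0,\delta)$-DP algorithm outputs $(\mu_0,\sigma_0)$ for which the event*
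$$\mathcal G=\{\sigma\le\sigma_0\le e^K\sigma,\ |\mu_0-\mu|\le2\sigma_0\}$$
*satisfies*
$$\mathbb P(\mathcal G^c)+\mathbb E[(\sigma_0/\sigma)1_{\mathcal G^c}]\le Ce^{-c\epsilon_0n}.$$
*When the variance is known, $\sigma_0=\sigma$.*

*Proof.* We run two histograms, each with budget $(\epsilon_0/2,\delta/2)$. If the first term attains the minimum in $\Lambda$, we use Laplace histograms on the bins that meet the parameter range. Otherwise we use stability-based histograms on all bins.

The first histogram places the $Y_i$ in unit bins. The bin containing $\log\sigma$ has probability at least an absolute constant $p_0$. For an absolute constant $D$, every bin at distance at least $D$ from $\log\sigma$ has probability at most $p_0/2$. Let $\log\sigma_0$ be $D+1$ plus the center of the heaviest noisy bin. If no bin survives, output $(0,0)$. This histogram is skipped when $\sigma$ is known.

The second histogram places the $X_i$ in bins of width $\sigma_0$. Let $\mu_0$ be the center of the heaviest noisy bin, or $0$ if none survives. When $\sigma_0\ge\sigma$, the bin containing $\mu$ has probability above $0.34$. Every bin other than this one and its two neighbors has probability below $0.16$.

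Hence $\mathcal G$ holds, with $K=2D+2$, whenever all noisy frequencies are within a small absolute constant of the bin probabilities. Proposition 6.1 controls the sampling error on all intervals at once, except with probability $Ce^{-cn}$.

The first histogram draws at most $Ce^\Lambda$ noise variables, as does the second when $\sigma_0\ge\sigma$. In the stability case this uses $n\le1/\delta$, and the threshold is $O(\Lambda/\epsilon_0)$. For large $C_1$, a union bound gives $\mathbb P(\mathcal G^c)\le Ce^{-c\epsilon_0n}$.

Finally, $\sigma_0\le C\sigma_{\max}$ in the Laplace case, and $\sigma_0\le C\max_i|X_{2i}-X_{2i-1}|$ in the stability case. In both cases $\|\sigma_0/\sigma\|_2\le Ce^\Lambda$. Cauchy–Schwarz completes the proof, for large $C_1$. ∎

### 3.2 A refined estimate

For an interval $J$ and data $u_1,\dots,u_k$, let $\mathrm{Med}(u;J)$ be a draw from the density on $J$ proportional to
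$$\exp\Big(-\frac{\epsilon_0}2\,\big|\#\{i:u_i\le y\}-k/2\big|\Big).$$
For fixed $J$, this is an instance of the exponential mechanism and is $\epsilon_0$-DP (McSherry and Talwar, 2007).

**Lemma 3.2.** *Let $u_1,\dots,u_k$ be iid with median $0$ and a density between positive constants $a$ and $a'$ on $[-1,1]$. Let $J$ be a possibly data-dependent interval and let $y=\mathrm{Med}(u;J)$. For $0<t\le1$,*
$$\mathbb P\big(|y|>t,\ [-t,t]\subseteq J,\ |J|\le D\big)\le C\exp\big(-c\min\{kt^2,\epsilon_0kt\}\big),$$
*where $c,C$ depend only on $a,a',D$.*

*Proof.* We may assume $\epsilon_0kt\ge1$. Except with probability $2e^{-ckt^2}$, the empirical distribution function $F_k$ is uniformly within $at/8$ of the true one. In that case $|F_k(x)-\frac12|\ge\frac78a\min\{|x|,1\}$ for $|x|\ge t$, and $|F_k(x)-\frac12|\le at/4$ for $|x|\le ct$. Given such data and a window $J$ as in the statement, the probability that $|y|>t$ is at most
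$$\frac Ct\,e^{\epsilon_0kat/8}\left(\frac{e^{-7\epsilon_0kat/16}}{\epsilon_0k}+e^{-7\epsilon_0ka/16}\right)\le Ce^{-c\epsilon_0kt},$$
where we used $1/t\le\epsilon_0k$. ∎

The lemma applies to both $(X_i-\mu)/\sigma$ and $Y_i-\log\sigma$.

## 4 Estimating a confidence interval with known or unknown variance

*Proof of Theorems 1.1 and 1.2.* The constants below are chosen in the order $c_0,C_3,C_2,C_4,C_0$, with $c_0$ small and the others large.

> **Algorithm 1.**
>
> 1. If (1) fails, output $(-R,R)$.
> 2. If $N<C_2\ell$, set $\epsilon_0=\epsilon/2$. Otherwise set
> $$B=\min\{B_N,\ c_0(N/\ell)^{1/4}\},\qquad\gamma=\frac1{B^2}+\frac{3C_1\Lambda}{\epsilon n},\qquad\epsilon_0=\frac{\gamma\epsilon}3.$$
> 3. Obtain $(\mu_0,\sigma_0)$ from Lemma 3.1. If $\sigma_0=0$, set $s=0$ and output $\emptyset$. Otherwise draw $m=\mathrm{Med}(X;[\mu_0-3\sigma_0,\mu_0+3\sigma_0])$.
> 4. If $N<C_2\ell$, output $m\pm C_4\sigma_0\ell/(\epsilon n)$.
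> 5. If $\sigma$ is known, set $s=\sigma$. Otherwise draw $\log s=\mathrm{Med}(Y;[\log\sigma_0-K-1,\log\sigma_0+1])$.
> 6. Clamp each $X_i$ to $[m-Bs,m+Bs]$. Let $\hat\mu$ be the clamped mean plus $2BsZ/n$, where $Z$ is staircase noise with parameter $(1-\gamma)\epsilon$.
> 7. Output $\hat\mu\pm qs/\sqrt n$, where $q$ is defined below.

Our choice of constants makes $B\ge2$ and $\gamma\le1/2$.

To define $q$, consider an *ideal experiment* with iid $\mathcal N(0,1)$ data. In it, the windows in Steps 3 and 5 are replaced by
$$\Big[\bar X-\frac1{4B},\ \bar X+\frac1{4B}\Big]\qquad\text{and}\qquad\Big[-\frac1{4B^2},\ \frac1{4B^2}\Big].$$
Call the results $m^*,s^*,\hat\mu^*$, with $s^*=1$ for known variance. Put $\beta=C_3\alpha/N$, and let $q$ be the least number such that
$$\mathbb P(\sqrt n\,|\hat\mu^*|>qs^*)\le\alpha-\beta.$$
Like a $t$-quantile, $q$ depends only on public inputs.

**Privacy:** Given $m$ and $s$, the clamped mean has sensitivity $2Bs/n$. The algorithm is therefore $(\epsilon,\delta)$-DP by composition.

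**The case $N<C_2\ell$:** Let $t=C_4\ell/(\epsilon n)$, which is at most $1$ by (1). We have $nt^2\ge C_4^2\ell/C_2$ and $\epsilon_0nt=C_4\ell/2$. By Lemmas 3.1 and 3.2, Step 4 misses $\mu$ with probability at most $\alpha$ when $C_4$ and $C_0$ are large. Since $\mathbb E\sigma_0\le C\sigma$, its expected length is $O(\sigma\ell/\epsilon n)$.

From now on, assume $N\ge C_2\ell$, and measure all quantities in units where $\mu=0$ and $\sigma=1$. Put
$$U=\sqrt n(\hat\mu^*-\bar X),\qquad S=\frac{s^*}{\mathbb Es^*},\qquad v=\frac{\phi(B)}{B^3}.$$
We use two claims, whose proofs come at the end.

**Claim 1.** *The real and ideal experiments can be coupled so that $(\hat\mu,s)=(\hat\mu^*,s^*)$ except with probability $\beta$. Also, $\mathbb Es\le(1+C/N)\,\mathbb Es^*$.*

**Claim 2.** *The pair $(U,S)$ is independent of $\bar X$. For all $k\ge2$,*
$$\|U\|_k\le C\Big(\sqrt{vk}+\frac{Bk}{\sqrt N}\Big),\qquad\|S-1\|_k\le\frac{C\chi}{\sqrt n}\Big(\sqrt k+\frac{B^2k}{\sqrt N}\Big).$$
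*Moreover,*
$$\mathbb EU^2\le\frac{4B^2V}n+C\Big(v+\frac{\gamma B^2}N\Big).$$

**Coverage:** Claim 1 and the definition of $q$ give coverage at least $1-\alpha$.

**Length of the Interval:** For $w=z(1+\rho)$ with $0\le\rho\le1$, independence gives
$$P(w):=\mathbb P(\sqrt n\,|\hat\mu^*|>wS)=\mathbb E\big[Q(wS-U)+Q(wS+U)\big].$$
If $P(w)\le\alpha-\beta$, then $q\le w/\mathbb Es^*$, and Claim 1 yields
$$\mathbb E|I|\le L_0(1+\rho+C/N).\tag{4}$$

Let $h=\phi(z)/Q(z)\asymp z$. Since $Q$ is log-concave, $Q(x)\le Q(z)e^{-h(x-z)}$ for every $x$. By Cauchy–Schwarz,
$$P(w)\le\alpha e^{-hz\rho}\big(\mathbb Ee^{-2hw(S-1)}\big)^{1/2}\big(\mathbb E\cosh(2hU)\big)^{1/2}.$$
Both $hB/\sqrt N$ and $hwB^2/\sqrt{Nn}$ are $O((\ell/N)^{1/4})$, hence small. Proposition 6.3 and Claim 2 therefore give
$$P(w)\le\alpha\exp\Big(-hz\rho+Cz^2\big(v+B^2/N+\chi\ell/n\big)\Big).$$
Thus (4) holds with
$$\rho=C\big(v+B^2/N+\chi\ell/n\big),\tag{5}$$
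which is at most $1$ for large $C_2$.

By (2), $v\le C/N+e^{-c\sqrt{N/\ell}}$. Hence $\rho+C/N\le C\sqrt{\ell/N}$. Since $L_0\sqrt{\ell/N}\asymp\sigma\ell/(\epsilon n)$, this proves Theorem 1.1.

**The sharp bound:** Now assume that $\ell\le N^{1-\eta}$ and $N$ is large. Then $B=B_N$ and $v\asymp1/N$. If $\chi\ell/n\ge B^2/N$, then (5) already proves Theorem 1.2. Otherwise, take
$$\rho=\tfrac12\mathbb EU^2+C'(1/N+\chi\ell/n)=O(B^2/N),$$
with $C'$ to be chosen.

Put $A=wS-z$. For large $N$ we have $z^2\rho^2\le1/N$. Claim 2 then gives
$$\mathbb EA=z\rho,\qquad\mathbb EA^2\le\frac1N+\frac{C\chi\ell}n,\qquad\|A\pm U\|_k\le\frac{CBk}{\sqrt N}.$$
By Taylor's theorem, for all real $y$,
$$Q(z+y)\le\frac\alpha2-\lambda y+\frac{\lambda z}2y^2+C\lambda z^2|y|^3e^{2z|y|}.$$
Apply this with $y=A\pm U$. Since $zB/\sqrt N\le N^{-\eta/3}$, the moment bounds show that the expected remainders total at most $C\lambda z^2(B/\sqrt N)^3\le\lambda z/N$. Consequently,
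$$P(w)\le\alpha-\lambda z\big(2\rho-\mathbb EU^2-2/N-C\chi\ell/n\big).$$
As $\alpha\le C\lambda z$, this is at most $\alpha-\beta$ for large $C'$. Theorem 1.2 now follows from (4) and Claim 2, because
$$2B^2=4\log N-6\log\log N,\qquad\gamma B^2\le1+C\Lambda\log N/(\epsilon n).$$

*Proof of Claim 1.* On $\mathcal G\cap\{|\bar X|\le1/(8B)\}$, each real window contains the corresponding ideal window. On this event, keep each real draw if it lies in the ideal window, and otherwise redraw it from the ideal law. Off this event, draw both ideal values afresh. Use the same $Z$ in both experiments.

This produces the correct ideal law, because conditioning $\mathrm{Med}$ on a subinterval gives $\mathrm{Med}$ on that subinterval. The experiments agree if $\mathcal G$ holds, $|\bar X|,|m|\le1/(8B)$ and $|\log s|\le1/(4B^2)$.

We have $n\ge cN$ and $\epsilon_0n\ge cN/B^2$. By Lemmas 3.1 and 3.2, the probability of disagreement is at most $Ce^{-cN/B^4}$. Since $B^4\le c_0^4N/\ell$, we have $e^{-cN/2B^4}\le\alpha$ for small $c_0$. Since $B^2\le2\log N$, we also have $e^{-cN/2B^4}\le C/N$. The probability is therefore at most $\beta$ for a suitable $C_3$.

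Finally, $s\le e\sigma_0$, so Lemma 3.1 gives $\mathbb Es\le\mathbb Es^*+C\beta+Ce^{-c\epsilon_0n}$. As $s^*\ge1/2$, the second assertion follows. ∎

*Proof of Claim 2.* Given the data, the law of $(m^*-\bar X,s^*)$ depends only on the residuals $X_i-\bar X$. The same is true of $(U,S)$. Gaussian residuals are independent of $\bar X$, which proves independence.

Let $\mathcal E=\{|\bar X|\le1/(8B)\}$, an event of probability at least $1/2$. On $\mathcal E$, the window for $m^*$ contains $[-1/(8B),1/(8B)]$ and is contained in three times that interval. Integrating the tails in Lemma 3.2 gives
$$\sqrt n\,\|m^*1_{\mathcal E}\|_k+\sqrt n\,\|s^*-1\|_k\le C\big(\sqrt k+B^2k/\sqrt N\big).\tag{6}$$
This proves the bound for $S$.

Write $U=W+2Bs^*Z/\sqrt n$, so that $W$ is the error due to clamping. On $\mathcal E$, the clamping endpoints differ from $\pm B$ by at most
$$D=|m^*|+B|s^*-1|\le1/B.$$
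Let $M$ count the observations with $|X_i|>B-1/B$. It is binomial with success probability $p\le CB^2v$. Comparing with clamping to $[-B,B]$, we get on $\mathcal E$
$$|W|\le\Big|\frac1{\sqrt n}\sum_i\operatorname{sgn}(X_i)(|X_i|-B)_+\Big|+\frac{|M-np|}{B\sqrt n}+p\sqrt n\,D.$$

For $k\ge2$,
$$\mathbb E(|X_i|-B)_+^k\le2\phi(B)\,k!/B^{k+1}\le2v\,k!.$$
The centered indicators in the second term, divided by $B$, have $k$th absolute moment at most $p/B^2\le Cv$. Proposition 6.2 applies to these two terms. For the third we use (6), together with $B^3\sqrt v\le C$ and $B^5v\le C$. Altogether,
$$\|W1_{\mathcal E}\|_k\le C(\sqrt{vk}+k/\sqrt N).$$
Since $W$ is independent of $\mathcal E$, the same bound holds for $\|W\|_k$ with a larger constant. Adding the noise gives the bound on $\|U\|_k$.

The noise $Z$ is centered and independent of $(W,s^*)$, and $s^*\le e^{1/4B^2}$. Hence
$$\mathbb EU^2\le C(v+1/N)+4B^2e^{1/2B^2}V((1-\gamma)\epsilon)/n.$$
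The last assertion follows from (3) and $\gamma\ge B^{-2}$. ∎

This completes the proof of Theorems 1.1 and 1.2. ∎

## 5 Lower bounds for confidence sets

### 5.1 Lower bounds on releasing the sample sum

The main step is an average-case bound for an empirical statistic.

**Theorem 5.1.** *Let $N\ge C$ and $B=B_N$. If $F$ is real-valued and $(\epsilon,\delta)$-DP, and the $X_i$ are iid $\mathcal N(\mu,1)$, then*
$$\mathbb E\min\Big\{\Big(F(X)-\sum_iX_i\Big)^2,\ \frac{16B^6}{\epsilon^2}\Big\}\ge4V(B^2-C).$$

This holds even if $F$ knows $\mu$. The truncation is needed because a confidence set controls only a truncated error. We begin by constructing the dual certificate.

**Lemma 5.2.** *There are polynomials $H_0,H_1$, a number $\kappa$ with $|\kappa|\le C/\epsilon^2$, and constants $\tau,c_1\in(0,1/2)$ such that $r_t=H_0+tH_1$ has the following properties.*

*(a) For all $y$ and $t$,*
$$(1-t)r_t(y)-b(1+t)r_t(y+1)=y^2-V+2\kappa ty-t^2\big(H_1(y)+bH_1(y+1)\big).$$

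*(b) For $y\ge0$,*
$$|H_0(y)|+\epsilon|H_1(y)|\le\frac{C(y^2+V)}\epsilon,\qquad|H_0'(y)|+\epsilon|H_1'(y)|\le\frac{C(y+1/\epsilon)}\epsilon.$$

*(c) If $|t|\le c_1\epsilon$, then $r_t\ge0$ on $[1,\infty)$.*

*(d) Let $|t|\le c_1\epsilon$ and $0\le\iota\le1$. If a probability density $f$ satisfies $f(y)\le e^\epsilon f(y')+\iota$ whenever $|y-y'|\le1-\tau$, then*
$$\int_0^1r_tf\ge-CV(t^2/\epsilon^2+\iota).$$

*Proof.* Let $\zeta$ be a minimizer in Lemma 2.2, put $\omega=\omega_\zeta$, and define
$$H_0(y)=\sum_{j\ge0}b^j\big((y+j)^2-V\big).$$
The function $u\mapsto\int_0^1H_0\omega_u$ has the same sign as $\int(y^2-V)f_u(y)\,dy$. It is therefore nonnegative on $[0,1]$ and vanishes at $\zeta$. Its derivative is $(1-b)H_0(u)$, so it is strictly convex. Since $\omega_0=b\omega_1$, a zero at one endpoint would give a zero at both, and hence negative values between them.

Thus $\zeta$ is an interior point and $H_0(\zeta)=0$. It follows that
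$$H_0(y)=(y-\zeta)a(y),\qquad a(y)=\frac{y+\zeta}{1-b}+\frac{2b}{(1-b)^2}\asymp\frac{y+1/\epsilon}\epsilon\quad(y\ge0).\tag{7}$$
On $[0,1]$ we have $a\asymp V$. The equation $\int_0^1H_0\omega=0$ then gives $\zeta^2\asymp(1-\zeta)^2$, so $c\le\zeta\le1-c$.

Next define
$$H_1(y)=\sum_{j\ge0}b^j\big(H_0(y+j)+bH_0(y+j+1)+2\kappa(y+j)\big),$$
choosing $\kappa$ so that $\int_0^1H_1\omega=0$. On $[0,1]$, the coefficient of $\kappa$ is of order $\epsilon^{-2}$, and the remaining part is $O(\epsilon^{-4})$. Hence $|\kappa|\le C/\epsilon^2$. Part (a) follows from the identities
$$H_0(y)-bH_0(y+1)=y^2-V,$$
$$H_1(y)-bH_1(y+1)=H_0(y)+bH_0(y+1)+2\kappa y.$$

Differentiating the series gives the derivative bounds in (b). Since $H_1$ has a zero in $[0,1]$, we obtain
$$|H_1(y)|\le C(y+1)(y+1/\epsilon)/\epsilon^2\qquad(y\ge0).\tag{8}$$
Together, (7) and (8) give the rest of (b), and they give (c) for small $c_1$.

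For (d), averaging the hypothesis over $y'$ shows that $f\le C$. Take $\tau<\min\{\zeta,1-\zeta\}$, and set
$$m_0=\sup_{[\tau,\zeta]}f,\qquad m_1=\sup_{[0,\zeta]}f,\qquad\tilde f=m_0\omega+(m_1-m_0)\big(1_{[0,\tau)}+b\,1_{[\zeta,1-\tau]}\big).$$
Then $f\le\tilde f$ on $[0,\zeta)$, and $f\ge\tilde f-\iota$ on $[\zeta,1)$. Because $\int_0^1r_t\omega=0$,
$$\int_0^1r_t\tilde f=(m_1-m_0)\Big(\int_0^\tau r_t+b\int_\zeta^{1-\tau}r_t\Big)\ge(m_1-m_0)V(c-C\tau-Cc_1)\ge0$$
for small constants $\tau$ and $c_1$.

By (7) and (8), $r_t(y)$ has the sign of $y-\zeta$ on $[0,1]$, except on a set of measure $O(|t|/\epsilon)$. On that set, $|r_t|\le CV|t|/\epsilon$. Everywhere on $[0,1]$, $|r_t|\le CV$. Hence $\int_0^1r_t(f-\tilde f)\ge-CV(t^2/\epsilon^2+\iota)$. ∎

*Proof of Theorem 5.1.* By translation, assume $\mu=0$. Put $\Delta=2B-1/B$ and $p=2\phi(B)/B$.

Generate each observation using an independent label $s_i$, which equals $1$ and $-1$ with probability $p/2$ each, and $0$ otherwise.

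- If $s_i=\pm1$, let $X_i=s_i\Delta/2+u_i$, with $u_i$ uniform on $[-1/(2B),1/(2B)]$.
- If $s_i=0$, draw $X_i$ from the density
$$\phi_0(x)=\frac{\phi(x)-\phi(B)1\{B-1/B\le|x|\le B\}}{1-p}.$$

The $X_i$ are then iid standard normal. Let $M$ be the number of nonzero labels. By (2), $np\asymp B^2/\epsilon^2$. By Chebyshev's inequality, $np/2\le M\le2np\le n/2$ except with probability $C/B^2$.

It suffices to prove the theorem conditionally on each set of nonzero labels of such a size. Fix one. The $M$ nonzero labels are independent uniform signs, so their average $\xi$ satisfies
$$\mathbb E\xi^2=1/M\le C\epsilon^2/B^2.\tag{9}$$
Let $u_0$ be a further independent uniform variable on $[-1/(2B),1/(2B)]$, and define
$$W=\frac{F(X)-\sum_iX_i}\Delta,\qquad Y=\Big(1-\frac{2\kappa}M\Big)(W+u_0)-\kappa\xi.$$
Note that $|\kappa|/M\le C/B^2$. Privacy enters through the following claims.

**Claim 1.** *For every bounded measurable $G\ge0$,*
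$$\mathbb E\big[(1-\xi)G(Y-1,\xi+2/M)-b(1+\xi)G(Y,\xi)\big]\ge-\delta\sup G.$$

**Claim 2.** *Given all the labels, $Y$ has a density that satisfies the hypothesis of Lemma 5.2(d) with $\iota=N^{-c}$.*

Both claims also hold for $(-Y,-\xi)$, by applying them to $x\mapsto-F(-x)$. We first deduce the theorem from them.

For a large constant $A\ge c_1^{-2}$, define
$$\psi(t)=(1-At^2/\epsilon^2)_+,\qquad H(y,t)=\psi(t)r_t(y),$$
$$D(y,t)=(1-t)H(y,t+2/M)-b(1+t)H(y+1,t).$$
For large $N$, both terms of $D$ vanish when $|t|>\epsilon$.

Suppose $|t|\le\epsilon$ and $y\ge0$, and put $w=y+\kappa t$. Then $y^2\le2w^2+CV$. By Lemma 5.2(b), $H(y,\cdot)$ is Lipschitz with constant $C_A(y^2+V)/\epsilon^2$. Parts (a) and (b), together with (9), give
$$D(y,t)\le\psi(t)\Big(w^2-V+C_*\frac{t^2}{\epsilon^2}(w^2+V)\Big)+\frac{C_A}{B^2}(w^2+V),$$
where $C_*$ does not depend on $A$. Fix $A\ge C_*$, so that $\psi(t)(1+C_*t^2/\epsilon^2)\le1$. We obtain
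$$D(y,t)\le(1+C/B^2)(y+\kappa t)^2-V+CV(t^2/\epsilon^2+B^{-2}).\tag{10}$$

We next truncate. Let $y_1=B^2/\epsilon$ and
$$G(y,t)=H(\min\{y,y_1\}+1,t)\,1\{y\ge0\}.$$
By parts (b) and (c), $0\le G\le Cy_1^2/\epsilon$. Define
$$\Gamma(y,t)=(1-t)G(y-1,t+2/M)-b(1+t)G(y,t)+(1-t)H(y,t+2/M)\,1\{0\le y<1\}.$$
Apply Claim 1 to the first two terms. Apply Claim 2 and Lemma 5.2(d) to the third, conditionally on the labels. Using (9) and $\delta\sup G\le CVB^4/N$, we get
$$\mathbb E\,\Gamma(Y,\xi)\ge-CV/B^2.\tag{11}$$

On the other hand, $\Gamma=0$ for $y<0$, and $\Gamma=D$ for $0\le y\le y_1$. For $y>y_1$, the derivative bound in (b) gives
$$\Gamma(y,t)\le D(y_1,t)+Cy_1/\epsilon=D(y_1,t)+Cy_1^2/B^2.$$
When $|t|\le\epsilon$, we have $|\kappa t|\le y_1/2$. Thus (10) implies, for all $y\ge0$,
$$\Gamma(y,t)\le(1+C/B^2)\min\{(y+\kappa t)^2,4y_1^2\}-V+CV(t^2/\epsilon^2+B^{-2}).\tag{12}$$
This also holds for $|t|>\epsilon$, where $\Gamma=0$ and the right side is nonnegative.

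Add (11) to its counterpart for $(-Y,-\xi)$. Almost surely, exactly one of $Y$ and $-Y$ is positive. So (12) and (9) yield
$$\mathbb E\min\{(Y+\kappa\xi)^2,4y_1^2\}\ge V(1-C/B^2).$$
Here $Y+\kappa\xi=(1+O(B^{-2}))(W+u_0)$. By Jensen's inequality, $u_0$ adds at most $1/(12B^2)$ to the truncated second moment. Hence
$$\mathbb E\min\{W^2,4y_1^2\}\ge V(1-C/B^2).$$
Multiplying by $\Delta^2\in[4B^2-4,4B^2]$ proves the theorem.

*Proof of Claim 1.* Fix an index $i$ with nonzero label. Fix all randomness except $s_i$ and the coins of $F$. The two values of $s_i$ give neighboring datasets.

For a fixed output of $F$, changing $s_i$ from $1$ to $-1$ increases $W$ by $1$ and decreases $\xi$ by $2/M$. It therefore increases $Y$ by exactly $1$. Privacy gives
$$\mathbb E[G(Y,\xi)\mid s_i=1]\le e^\epsilon\,\mathbb E[G(Y-1,\xi+2/M)\mid s_i=-1]+\delta\sup G.$$
Average over $i$, and use $1\pm\xi=(2/M)\sum_i1\{s_i=\pm1\}$. ∎

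*Proof of Claim 2.* We use the standard second moment calculation for detecting one planted coordinate (see Ingster and Suslina, 2003).

Condition on the labels, and let $|d|\le1-\tau/2$. Choose a zero-labeled index uniformly at random, and let $u$ be uniform on $[-1/2,1/2]$. Replacing that observation by $u\pm d\Delta/2$ produces neighboring datasets $X^\pm$ whose sums differ by $d\Delta$.

Let $g_\pm$ be the density of $u\pm d\Delta/2$. The likelihood ratio of $X^\pm$ to $X$ is the average of $g_\pm(X_j)/\phi_0(X_j)$ over the zero-labeled indices. Since $\phi_0\ge\phi$ on the support of $g_\pm$, its variance is at most
$$\frac2{n\,\phi\big((1-\tau/2)B+1/2\big)}\le N^{-c}.$$
Both $X^\pm$ are thus within total variation distance $N^{-c}$ of $X$. Applying privacy to this pair shows that, for every measurable $E$,
$$\mathbb P(W\in E)\le e^\epsilon\,\mathbb P(W\in E+d)+CN^{-c}.$$

The density of $W+u_0$ at $x$ is $B\,\mathbb P(|W-x|\le1/(2B))$. Given the labels, $Y$ is an affine function of $W+u_0$ with slope $1+O(B^{-2})$. The claim follows for large $N$, after decreasing $c$. ∎

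This completes the proof of Theorem 5.1. ∎

### 5.2 Lower bounds on confidence sets with privacy

For a set $S$ of finite measure, let $I_t=[t-z,t+z]$ and
$$d_S(t)=\int_{S\triangle I_t}\Big|\frac{\phi(x-t)}\lambda-1\Big|\,dx.$$
Since $\phi(x-t)\ge\lambda$ exactly on $I_t$,
$$\int_{S^c}\phi(x-t)\,dx+\lambda|S|=\alpha+2\lambda z+\lambda d_S(t).\tag{13}$$
In particular, $d_S$ is continuous. Its integrand is at least $1$ where $|x-t|\le z-2/z$, so
$$|S|\ge2z-4/z-d_S(t).\tag{14}$$

The next lemma extracts a point estimate from an arbitrary set.

**Lemma 5.3.** *Let $0<\gamma<1$ and $r=\gamma/(4z)$. There is a measurable choice of a number $a(S)$ such that, for every $t$,*
$$d_S(t)\ge(1-\gamma)\,z\min\{(t-a(S))^2,\ r^2/64\}.$$

*Proof.* Put $z'=(1-\gamma)z$, and note that $r\le z$. The inequalities $e^x-1\ge x$ and $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, together with monotonicity, give
$$|\phi(x)/\lambda-1|\ge z'\min\{||x|-z|,\ r\}.\tag{15}$$
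Fix an enumeration of the rationals, and let $t_0$ be the first one with $d_S(t_0)<z'r^2/64$. If there is none, take $a(S)=0$. The conclusion then follows from continuity.

Suppose $t>t_0+r/2$. The interval $t_0-z+[r/8,3r/8]$ lies inside $I_{t_0}$ and outside $I_t$, at distance at least $r/8$ from their endpoints. Each of its points contributes to $d_S(t_0)$ or to $d_S(t)$. By (15), their sum is at least $z'r^2/32$, so $d_S(t)\ge z'r^2/64$. The case $t<t_0-r/2$ is symmetric.

Now let $u=t-t_0$ with $|u|\le r/2$. Put $E_\pm=t_0\pm z+[-r/2,r/2]$ and $e_\pm=|S\cap E_\pm|$. We have $|I_t\cap E_\pm|=r/2\pm u$.

Within $E_\pm$, the set $S\triangle I_t$ therefore has measure at least $|e_\pm-r/2\mp u|$ on one side of the endpoint $t\pm z$. Over any set of measure $x$ on one side of a point, the integral of the distance to that point is at least $x^2/2$. Hence
$$d_S(t)\ge\frac{z'}2\Big[(e_+-r/2-u)^2+(e_--r/2+u)^2\Big]\ge z'\Big(u-\frac{e_+-e_-}2\Big)^2.$$
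Take $a(S)=t_0+(e_+-e_-)/2$. ∎

We now average over a prior, as Karwa and Vadhan do in their non-private lower bound. To handle every $R\ge\sigma$, we use a compactly supported prior with small Fisher information, in the spirit of Bickel (1981).

*Proof of Theorem 1.3.* Take $\sigma=1$, and put $\theta=\sqrt n\mu$, $T=\sqrt n\bar X$ and $S=\sqrt nI$. We may assume that $L=\sup_\mu\mathbb E_\mu|S|$ is finite.

Give $\theta$ the prior density
$$\pi(\theta)\propto(1-\theta^2/n)_+^k,\qquad k=\lceil2/\eta\rceil.$$
Let $p_t$ be its posterior density given $T=t$. By sufficiency, $S$ and $\theta$ are conditionally independent given $T$. Coverage therefore implies
$$\alpha+\lambda L\ge\mathbb E\Big[\int_{S^c}p_T+\lambda|S|\Big].\tag{16}$$

Write $y(t)=\sqrt n-|t|$, and call $t$ *good* if $y(t)\ge y_0:=z\log N$. Since $T-\theta$ is standard normal and independent of $\theta$,
$$\mathbb P(T\text{ is not good})\le C\,\mathbb E\Big(\frac{y_0+|T-\theta|}{\sqrt n}\Big)^{k+1}\le\frac CN.\tag{17}$$
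The last step uses $z^2\le CN^{1-\eta}$ and $\eta(k+1)/2>1$.

Let $g=(\log\pi)'$. Fix a good $t$, and write $y=y(t)$. Then $|g(t)|\le C/y\le1$ and $|g'(t)|\le C/y^2$. For all $x$,
$$1-\frac{Cx^2}{y^2}\le\frac{\pi(t+x)}{\pi(t)e^{g(t)x}}\le1.$$
The upper bound is log-concavity. The lower bound follows from Taylor's theorem for $|x|\le y/2$, and is trivial otherwise.

It follows that the marginal density of $T$ at $t$ is at most $\pi(t)e^{g(t)^2/2}\le2\pi(t)$. Hence
$$\mathbb E\big[y(T)^{-2};\ T\text{ good}\big]\le C/n.\tag{18}$$
Put $\Psi(t)=t+g(t)$. Completing the square also gives
$$p_t(\Psi(t)+x)\ge\phi(x)\Big(1-\frac{C(1+x^2)}{y^2}\Big)\ge(1-\nu)\phi(x)-\frac{C(1+x^2)}{y^2}\phi(x)1\{|x|>z\},$$
where $\nu=Cz^2/y^2\le C/\log^2N$.

The last term integrates to at most $C\alpha z^2/y^2$. Write $d=d_S(\Psi(t))$. By (13), (14) and $\alpha\le C\lambda/z$,
$$\begin{aligned}\int_{S^c}p_t+\lambda|S|&\ge(1-\nu)(\alpha+2\lambda z+\lambda d)+\nu\lambda(2z-4/z-d)-C\alpha z^2/y^2\\&\ge\alpha+2\lambda z+(1-2\nu)\lambda d-C\lambda z/y^2.\end{aligned}$$
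If $t$ is not good, we bound the left side below by zero. Substituting in (16), and using (17) and (18), we obtain
$$L-2z\ge(1-C/\log^2N)\,\mathbb E\big[d_S(\Psi(T));\ T\text{ good}\big]-Cz/N.\tag{19}$$

Extend $\Psi$ from the good interval to $\mathbb R$, continuously and with slope one. It is then a bijection with slope at least $1-C/\log^2N$. Apply Lemma 5.3 with $\gamma=1/\log N$, and set
$$\hat T=\Psi^{-1}(a(S)).$$
This statistic is $(\epsilon,\delta)$-DP by post-processing. From (17) and (19),
$$\frac{L-2z}z\ge\Big(1-\frac C{\log N}\Big)\,\mathbb E\min\{(\hat T-T)^2,\ r^2/64\}-\frac CN.$$

Since $\ell\le N^{1-\eta}$, we have $r^2/64\ge16B_N^6/N$ for large $N$. Apply Theorem 5.1 to $F=\sqrt n\,\hat T$, conditionally on $\theta$. It shows that the expectation is at least $4V(B_N^2-C)/n$. Therefore
$$\frac L{2z}\ge1+\frac{2VB_N^2}n-\frac CN=1+\frac Vn(4\log N-6\log\log N)-\frac CN.\qquad∎$$

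## 6 Appendix: Basic tail bounds

**Proposition 6.1** (Dvoretzky–Kiefer–Wolfowitz; Massart, 1990). *The empirical distribution function $F_k$ of $k$ iid draws from $F$ satisfies $\mathbb P(\sup|F_k-F|>t)\le2e^{-2kt^2}$.*

**Proposition 6.2** (Bernstein; see Boucheron, Lugosi and Massart, 2013, Chapter 2). *Let $\xi_i$ be iid and centered, with $\mathbb E|\xi_i|^k\le v\,k!$ for all integers $k\ge2$. Then, for $k\ge2$,*
$$\Big\|n^{-1/2}\sum_{i\le n}\xi_i\Big\|_k\le C(\sqrt{vk}+k/\sqrt n).$$

**Proposition 6.3.** *Suppose $\|Y\|_k\le a\sqrt k+uk$ for all integers $k\ge2$, and $|\theta|u\le1/(4e)$. Then $\mathbb E\cosh(\theta Y)\le e^{C\theta^2(a^2+u^2)}$. If $\mathbb EY=0$, the same bound holds for $\mathbb Ee^{\theta Y}$.*

*Proof.* Put $x=2e|\theta|a$. Since $k!\ge(k/e)^k$, either expectation is at most
$$1+\sum_{k\ge2}(x/\sqrt k)^k+\sum_{k\ge2}(2e|\theta|u)^k.$$
In the first sum, the term $k=2j$ is at most $x^{2j}/j!$. Each odd term is at most the geometric mean of the bounds on its two neighbors. That sum is therefore at most $2(e^{x^2}-1)$. The second sum is at most $C\theta^2u^2$. ∎
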